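\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,graphicx}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Err}{\mathrm{Err}}

\title{Polynomial Approximation Characterizes Noninteractive Locally Private\\ Learning of Rotation-Invariant Convex Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When every user sends a single locally private message, the number of users needed to minimize a convex risk in $\R^p$ ranges from linear to exponential in $p$. Wang, Smith and Xu asked which conditions on the loss decide this, and used polynomial approximation to show that generalized linear losses have linear dependence. We give necessary and sufficient conditions for every rotation-invariant class of convex Lipschitz losses that contains the linear losses. At every fixed accuracy, the sample complexity is subexponential in $p$ if and only if the losses have polynomial approximations of degree $o(p)$. It is polynomial if and only if, on each sphere, they have approximations whose coefficient tensors have polynomial norm. It is linear if and only if each loss is close to a function of the norm and of boundedly many inner products.

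Quantitatively, one approximation-theoretic parameter determines the sample complexity up to a factor $p\cdot\mathrm{poly}(1/\alpha)$ and a squaring of the excess risk $\alpha$. We also determine the behavior of two natural classes. Maxima of $m$ affine functions can be learned from $p\,m^{O(1/\alpha^2)}/\epsilon^2$ users, and the exponent is nearly optimal. Generalized linear losses on whitened batches of examples require $\exp(\tilde\Theta(\sqrt p))$ users at constant accuracy.
\end{abstract}

\section{Introduction}

Many statistical models are trained on records that stay on their owners' devices. Differential privacy \citep{DMNS06} limits what an analysis reveals about any one record. Its local version, LDP \citep{KLNRS11}, does so without a trusted curator: every user, or \emph{player}, randomizes her record before anything leaves her device.

A local protocol is \emph{noninteractive} if each player sends one message that does not depend on the messages of the others. Such protocols are easy to deploy, but the server cannot ask for a gradient at a point it has just computed. For convex risk minimization, the cost of this restriction varies enormously from one loss to another. This paper identifies the property of the loss that is responsible.

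\paragraph{Problem Setting}
Let $B$ and $S$ be the Euclidean unit ball and sphere of $\R^p$. A record $(x,y)$ matters only through the function $f=\ell(\cdot\,;x,y)$, so we identify the two. A \emph{loss} is a convex $1$-Lipschitz function $f:B\to\R$, shifted so that $f(0)=0$. Each of $n$ players holds an independent draw from an unknown distribution $P$ on a known class $\F$ of losses. The population risk and the excess risk are
\[
L_P(w)=\E_{f\sim P}f(w),\qquad \Err_P(w)=L_P(w)-\min_{w'\in B}L_P(w').
\]
The \emph{sample complexity} $n(\F,\alpha)$ is the least $n$ for which some noninteractive $\epsilon$-LDP protocol outputs $w_{\rm priv}\in B$ with $\E\,\Err_P(w_{\rm priv})\le\alpha$ for every $P$.

With interaction, $O(p/\epsilon^2\alpha^2)$ players suffice for every class \citep{DJW13}. Without it, the general bound of \citet{STU17} is exponential in $p$. \citet{WSX19} removed the exponential dependence for one family of losses.

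\begin{theorem}[\citealp{WSX19}]
Let $\ell(w;x,y)=\varphi(y\ip wx)$, where $\varphi$ is convex and $1$-Lipschitz and $\|x\|,|y|\le1$. Ignoring the dependence on $\delta$, a noninteractive $(\epsilon,\delta)$-LDP protocol reaches expected excess empirical risk $\alpha$ with $p\cdot(1/\alpha\epsilon)^{O(1/\alpha^3)}$ players.
\end{theorem}

Their protocol is built on a polynomial approximation, as are those of \citet{ZMW17} and \citet{WGX18}. All of these results give sufficient conditions. They leave open whether a different method could handle many more losses.

\paragraph{Our Contributions}
The question with which \citet{WSX19} began is the following.
\begin{quote}\em
Which properties of the loss make the noninteractive sample complexity subexponential, polynomial, or linear in the dimension?
\end{quote}
We answer all three parts for classes that have no preferred coordinate system. Call $\F$ \emph{isotropic} if it is closed under orthogonal changes of variable and contains the linear losses.

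\begin{theorem}\label{thm:main}
Fix $\epsilon\in(0,1]$, and for each $p$ let $\F_p$ be an isotropic class in dimension $p$.
\begin{enumerate}
\item[(a)] $n(\F_p,\alpha)=2^{o(p)}$ for every $\alpha>0$ if and only if, for every $\alpha>0$, each $f\in\F_p$ is within $\alpha$ on $B$ of a polynomial of degree $o(p)$.
\item[(b)] $n(\F_p,\alpha)=p^{O(1)}$ for every $\alpha>0$ if and only if, for every $\alpha>0$, each function $u\mapsto f(ru)$ with $f\in\F_p$ and $r\in[0,1]$ is within $\alpha$ on $S$ of a polynomial $\sum_j\ip{T_j}{u^{\otimes j}}$ with $\sum_j\|T_j\|_F=p^{O(1)}$.
\item[(c)] $n(\F_p,\alpha)=O(p)$ for every $\alpha>0$ if and only if, for every $\alpha>0$, each $f\in\F_p$ is within $\alpha$ on $B$ of a function $F(\|w\|,\ip{a_1}w,\dots,\ip{a_k}w)$ with $k=O(1)$.
\end{enumerate}
The asymptotic bounds may depend on $\alpha$, and are uniform in $f$ and $r$.
\end{theorem}

By (a) and (b), every protocol with few players, however it works, implies good polynomial approximations of the losses. Part (c) is a converse to the theorem of Wang, Smith and Xu: linear dependence forces generalized linear structure, apart from allowing the norm and several inner products.

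The main quantitative result concerns a parameter $W_\alpha(\F)$, the least \emph{weight} of polynomials that approximate the losses within $\alpha$ (Definition~\ref{def:measures}). For every isotropic class, in every dimension $p\geq4$ and at every accuracy $\alpha\le 1/2$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give
\begin{equation}\label{eq:two}
n(\F,15\alpha)\le O\!\left(\frac{p\log(1/\alpha)}{\alpha^5}\right)\frac{W_\alpha(\F)^2}{\epsilon^2},
\qquad
n\!\left(\F,\frac{\alpha^2}{1000}\right)\ge\frac{W_\alpha(\F)^2}{18\epsilon^2}.
\end{equation}
In particular, the sample complexity is jointly polynomial in $p$ and $1/\alpha$ exactly when $W_\alpha$ is. The squaring of $\alpha$ cannot be avoided (Remark~\ref{rem:sharp}).

The characterization also yields new protocols. Every convex piecewise-linear loss with polynomially many pieces has sample complexity polynomial in $p$, even when its slopes span all of $\R^p$ (Theorem~\ref{thm:pieces}). Regression with whitened batches falls strictly between polynomial and exponential (Theorem~\ref{thm:white}).

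The lower bounds start from one observation. Once the messages have arrived, the server can mix them with messages of imaginary players who hold any linear loss. A single transcript therefore lets it minimize any chosen linear tilt of the risk, and by convexity these minimizers determine the risk itself. We then hide a hard loss behind a random rotation and use spherical harmonics to measure how much the messages reveal.

\section{Related Work}

\citet{KLNRS11} related local protocols to statistical queries and first separated interactive from noninteractive ones. \citet{STU17} began the study of interaction in convex optimization and proved exponential lower bounds for protocols based on local oracles such as gradients. Positive results by polynomial approximation appear in \citet{ZMW17}, \citet{WGX18} and \citet{WSX19}; see also the journal version \citep{WGSX20}. \citet{DaF19} and \citet{DF20} proved unconditional exponential lower bounds for halfspaces. The latter paper uses moment matching and also treats a generalized linear loss. Its bound grows with $p$ only when the accuracy shrinks with $p$. Table~\ref{tab} compares the bounds.

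\begin{table}[ht]
\centering
\resizebox{\textwidth}{!}{%
\begin{tabular}{|l|l|l|}
\hline
Source & Number of players & Losses\\ \hline
\citet{STU17} & at most $\tilde O(2^p\alpha^{-(p+1)})$ & all convex Lipschitz\\
\citet{WSX19} & at most $p\,(1/\alpha)^{O(1/\alpha^3)}$ & generalized linear\\
\citet{DF20} & at least $\exp(\Omega(\min\{p^{0.16},\alpha^{-0.19}\}))$ & a generalized linear loss\\ \hline
Theorems~\ref{thm:upper}, \ref{thm:lower} & between $\Omega(W_{O(\sqrt\alpha)}^2)$ and $\tilde O(p\,\alpha^{-5}W_{\Omega(\alpha)}^2)$ & every isotropic class\\
Theorem~\ref{thm:pieces} & between $m^{\alpha^{-2+o(1)}}$ and $p\,m^{O(\alpha^{-2})}$ & maxima of $m$ affine functions, $m\le p$ large\\
Theorem~\ref{thm:white} & $\exp(\tilde\Theta(\sqrt p))$ for small constant $\alpha$ & whitened batches\\ \hline
\end{tabular}}
\caption{Noninteractive sample complexity at excess risk $\alpha$ and constant $\epsilon$.}\label{tab}
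\end{table}

The closest work in technique is that of \citet{ENU20}. They characterized noninteractive estimation of linear queries, and agnostic binary classification, by an approximate factorization norm; see also \citet{ENP22} and, for a single functional, \citet{RS20}. Our protocol is a factorization mechanism in their sense, and Theorem~\ref{thm:lower} follows their plan of turning a dual solution into hard distributions. Their results concern estimating risks and minimizing classification error. Here we show that minimizing a convex risk requires knowing its values, and we identify the resulting norm with polynomial approximation of a single loss. The second step is a spherical analogue of the pattern matrix method \citep{She11}. Part (c) of Theorem~\ref{thm:main} needs a separate argument, since it lies inside the factor $p$ that \eqref{eq:two} leaves open.

That a server can rerun a noninteractive protocol with inputs of its own choice is familiar in secure computation \citep{HLP11}. Recovering a Gaussian smoothing by reweighting, which underlies Theorem~\ref{thm:pieces}, is used in parallel optimization by \citet{BJLLS19}.

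\section{Preliminaries}

\noindent{\bf Assumption 1}
Throughout, $p\ge4$, $\epsilon\in(0,1]$ and $\alpha\in(0,1/2]$. Unless stated otherwise, $\F$ is isotropic: $f\circ U\in\F$ for all $f\in\F$ and all orthogonal $U$, and $\ip x\cdot\in\F$ for all $x\in B$. In particular $0\in\F$.

\medskip
We write $\sigma$ for the uniform distribution on $S$, $\Pi_V$ for the orthogonal projection onto $V$, and $\|\cdot\|_F$ for the Frobenius norm of a tensor. The letters $c,C$ denote positive universal constants that may change from line to line.

\paragraph{Differential privacy in the local model.}
\begin{definition}
A randomizer $R$ is $\epsilon$-LDP if $\Pr[R(f)\in E]\le e^\epsilon\Pr[R(f')\in E]$ for all $f,f'\in\F$ and all events $E$. A noninteractive protocol draws public randomness $\omega$, which determines $\epsilon$-LDP randomizers $R_1,\dots,R_n$. The server computes its output from the \emph{transcript} $Z=(\omega,R_1(f_1),\dots,R_n(f_n))$.
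\end{definition}

Our lower bounds use privacy only through
\begin{equation}\label{eq:ratio}
e^{-\epsilon}\le\frac{dR(f)}{dR(0)}\le e^\epsilon .
\end{equation}
An $(\epsilon,\delta)$-LDP randomizer is within total variation distance $\delta$ of one that satisfies \eqref{eq:ratio}: clip the density to this range and restore the total mass inside it. So the lower bounds also cover $(\epsilon,\delta)$-LDP protocols, with $2n\delta$ added to their error. The next lemma is a form of the contraction bounds of \citet{DJW13} and \citet{ENU20}.

\begin{lemma}\label{lem:tv}
Let $P_v^+,P_v^-$ be distributions on $\F$ indexed by a random variable $v$. Suppose that $\E_v(\E_{P_v^+}h-\E_{P_v^-}h)^2\le\lambda^2$ for every $h:\F\to[-1,1]$ with $h(0)=0$. If a protocol has $n<1/(18\lambda^2\epsilon^2)$ players, then for some $v$ its transcripts under $P_v^+$ and $P_v^-$ have total variation distance less than $1/2$.
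\end{lemma}
\begin{proof}
Fix $\omega$ and one randomizer $R$. For a message $z$ put $h_z(f)=\frac{dR(f)}{dR(0)}(z)-1$. By \eqref{eq:ratio}, the $\chi^2$-divergence between the two laws of the message is at most $e^\epsilon\,\E_{z\sim R(0)}(\E_{P_v^+}h_z-\E_{P_v^-}h_z)^2$. Its mean over $v$ is at most $e^\epsilon(e^\epsilon-1)^2\lambda^2\le9\epsilon^2\lambda^2$. The KL divergence is at most the $\chi^2$-divergence and adds over the players given $\omega$. So for some $v$ the transcripts have KL divergence below $1/2$, and Pinsker's inequality applies.
\end{proof}

\paragraph{Spherical harmonics and approximation.}
We use three standard facts; see \citet{SW71} and \citet{DX13}. Let $N_j$ be the dimension of the space of spherical harmonics of degree $j$. Let $\phi_j:S\to\R^{N_j}$ list an $L_2(\sigma)$-orthonormal basis of this space, divided by $\sqrt{N_j}$. A polynomial of degree $D$ has a unique expansion on $S$ of the form $q=\sum_{j\le D}q_j$ with $q_j=\ip{\theta_j}{\phi_j}$. We have $\|q_j\|_{L_2}^2=\|\theta_j\|^2/N_j$ and $\sum_{j\le D}N_j\le\binom{p+D}D$.

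First, the addition formula says that $\ip{\phi_j(u)}{\phi_j(u')}=G_j(\ip u{u'})$, where $G_j$ is the Gegenbauer polynomial of degree $j$ with $G_j(1)=1$. Thus $\|\phi_j(u)\|=1$, and $|G_j|\le1$ on $[-1,1]$.

Second, for a Haar-random orthogonal matrix $U$, Schur orthogonality gives
\begin{equation}\label{eq:schur}
\E\,q(U^{T}u)\,q(U^{T}u')=\sum_j\|q_j\|_{L_2}^2\,\ip{\phi_j(u)}{\phi_j(u')}.
\end{equation}

Third, the harmonic extension $H(tu)=\sum_jt^jq_j(u)$ is a polynomial of degree at most $D$ on $\R^p$. For $t\in[0,1]$, the Poisson formula says that $H(tu)=\E\,q(X)$ for a random $X\in S$ with mean $tu$. Since $\E\|X-u\|^2=2(1-t)$, every loss $f$ and radius $r\in[0,1]$ satisfy
\begin{equation}\label{eq:poisson}
|H(tu)-f(ru)|\le\max_{u'\in S}|q(u')-f(ru')|+r\sqrt{2(1-t)}.
\end{equation}

\begin{definition}\label{def:measures}
The \emph{weight} of a polynomial $q=\sum_j\ip{\theta_j}{\phi_j}$ on $S$ is $\|q\|_*=\sum_j\|\theta_j\|$. For a loss $f$, put
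\[
W_\alpha(f)=\sup_{r\in[0,1]}\ \inf\big\{\|q\|_*:\ |q(u)-f(ru)|\le\alpha\text{ for all }u\in S\big\}.
\]
Let $\deg_\alpha(f)$ be the least degree of a polynomial within $\alpha$ of $f$ on $B$. Let $k_\alpha(f)$ be the least dimension of a subspace $V$ such that some function of $(\|w\|,\Pi_Vw)$ is within $\alpha$ of $f$ on $B$. For a class, each quantity is the supremum over its members.
\end{definition}

The weight is the norm of the Fourier algebra \citep{Eym64} on the sphere. It can be estimated without computing any harmonics.

\begin{lemma}\label{lem:weight}
Let $q$ be a polynomial of degree at most $D$ on $S$.
\begin{enumerate}
\item $\|q\|_\infty\le\|q\|_*\le\binom{p+D}D^{1/2}\|q\|_\infty$.
\item If $q(u)=\sum_j\ip{T_j}{u^{\otimes j}}$ on $S$, then $\|q\|_*\le\sum_j\|T_j\|_F$.
\item There is such a representation with $\sum_j\|T_j\|_F\le2^{D/2}\|q\|_*$.
\end{enumerate}
\end{lemma}
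\begin{proof}
Item 1 follows from $\|\phi_j(u)\|=1$ and from Cauchy--Schwarz applied to $\|q\|_*=\sum_j\sqrt{N_j}\|q_j\|_{L_2}$.

The kernel $\ip u{u'}^j$ is positive semidefinite, so $t^j=\sum_{l\le j}a_lG_l(t)$ with $a_l\ge0$ \citep{Sch42}. Setting $t=1$ gives $\sum_la_l=1$. The maps $u\mapsto u^{\otimes j}$ and $u\mapsto(\sqrt{a_l}\,\phi_l(u))_{l\le j}$ have the same inner products. Hence a linear functional of either one equals a linear functional of the other with no larger norm. So $\ip T{u^{\otimes j}}=\sum_l\sqrt{a_l}\ip{b_l}{\phi_l(u)}$ with $\sum_l\|b_l\|^2\le\|T\|_F^2$, and Cauchy--Schwarz gives item 2.

In the other direction, $\ip{\theta}{\phi_j(u)}=\ip T{u^{\otimes j}}$ with $\|T\|_F\le\|\theta\|/\sqrt{a_j}$. The number $1/a_j$ is the leading coefficient of $G_j$. It is at most $2^j$ by Chebyshev's extremal theorem, because $|G_j|\le1$ on $[-1,1]$. This gives item 3.
\end{proof}

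Applying item 1 to a linear loss shows that $W_\alpha(\F)\ge1/2$ for every isotropic class.

\section{Main Results}

We prove the two bounds in \eqref{eq:two}, then the lower bound needed for linear dependence, then Theorem~\ref{thm:main}. The last subsection treats specific losses.

\subsection{From Polynomials to Protocols}

The Lipschitz condition lets us damp and then discard the high degrees of any approximation.

\begin{lemma}\label{lem:damp}
Let $f$ be a loss, and let $W\ge1$ satisfy $W>W_\alpha(f)$. Put $\rho=1-\alpha^2$ and $D=\lceil\alpha^{-2}\ln(W/\alpha)\rceil$. For every $r\in[0,1]$ there is $\theta=(\theta_0,\dots,\theta_D)$ with $\sum_j\|\theta_j\|\le W$ and
\[
\Big|f(ru)-\sum_{j\le D}\rho^j\ip{\theta_j}{\phi_j(u)}\Big|\le4\alpha\qquad\text{for all }u\in S.
\]
\end{lemma}
\begin{proof}
Take a polynomial of weight at most $W$ within $\alpha$ of $f(r\,\cdot)$. By \eqref{eq:poisson}, its harmonic extension at radius $\rho$ is within $(1+\sqrt2)\alpha$ of $f(r\,\cdot)$. The terms of degree above $D$ contribute at most $\rho^DW\le\alpha$.
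\end{proof}

In Algorithm~\ref{alg}, each player reports one bit about her vector $\theta$ at a random radius. The randomizer is a public-coin form of the one in \citet{DJW13}.

\begin{algorithm}[ht]
\caption{Harmonic-LDP}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} Losses $f_1,\dots,f_n\in\F$; a constraint set $\mathcal C\subseteq B$; parameters $\epsilon,\alpha$ and $W\ge1$ with $W>W_\alpha(\F)$.
\STATE Take $\rho,D$ from Lemma~\ref{lem:damp}. Put $\Phi(u)=(\rho^j\phi_j(u))_{j\le D}$, $K=\lceil1/\alpha\rceil$ and $\Lambda=\sqrt{\pi/2}\,W\coth(\epsilon/2)$.
\FOR{each player $i\in[n]$}
\STATE Publicly draw a uniform $r_i\in\{1/K,2/K,\dots,1\}$ and a standard Gaussian vector $g_i$ of the same length as $\Phi$.
\STATE Compute the vector $\theta^{(i)}$ of Lemma~\ref{lem:damp} for $f_i$ and $r_i$.
\STATE Send $z_i\in\{\pm1\}$ with mean $\tanh(\epsilon/2)\,(\|\theta^{(i)}\|/W)\,\mathrm{sign}\ip{g_i}{\theta^{(i)}}$.
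\ENDFOR
\STATE The server fixes an $\alpha$-net $\mathcal N$ of $S$ of size at most $(3/\alpha)^p$. At each grid point $ru$, with $r\in\{1/K,\dots,1\}$ and $u\in\mathcal N$, it sets $\hat L(ru)=\frac{K\Lambda}n\sum_{i:\,r_i=r}z_i\ip{g_i}{\Phi(u)}$.
\RETURN a point $w\in\mathcal C$ whose nearest grid point has the least value of $\hat L$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
For any class $\F$ of losses, Algorithm~\ref{alg} is noninteractive and $\epsilon$-LDP. If $n\ge CpW^2\epsilon^{-2}\alpha^{-5}\ln(1/\alpha)$, its expected excess population risk and its expected excess empirical risk over $\mathcal C$ are at most $15\alpha$.
\end{theorem}
\begin{proof}
Since $\|\theta^{(i)}\|\le W$, each value of $z_i$ has probability between $\frac12(1-\tanh\frac\epsilon2)$ and $\frac12(1+\tanh\frac\epsilon2)$. The ratio of these numbers is $e^\epsilon$, which proves privacy.

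The identity $\E[g\,\mathrm{sign}\ip g\theta]=\sqrt{2/\pi}\,\theta/\|\theta\|$ gives $\E[\Lambda z_ig_i\mid f_i,r_i]=\theta^{(i)}$. Fix a grid point $ru$, and let $X_i=K\Lambda\mathbf 1[r_i=r]\,z_i\ip{g_i}{\Phi(u)}$. By Lemma~\ref{lem:damp}, $\E[X_i\mid f_i]$ is within $4\alpha$ of $f_i(ru)$. Also $\|\Phi(u)\|^2\le(1-\rho^2)^{-1}\le\alpha^{-2}$, so $\E[|X_i|^l\mid f_i]\le l!\,K^{l-1}(\Lambda/\alpha)^l$ for $l\ge2$. Bernstein's inequality gives
\[
\Pr\big[\,|\hat L(ru)-\E\hat L(ru)|>\alpha\,\big]\le2\exp\big(-cn\alpha^4/(K\Lambda^2)\big),
\]
both for i.i.d.\ data and for a fixed data set. As $\Lambda\le CW/\epsilon$, a union bound shows that with probability at least $1-\alpha/2$, $\hat L$ is within $5\alpha$ of the risk at all grid points. Every point of $B$ is within $2\alpha$ of the grid, so the excess risk is then at most $14\alpha$. It is never more than $2$, and the theorem follows.
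\end{proof}

For an isotropic class, the choice $W=2W_\alpha(\F)$ gives the first bound in \eqref{eq:two}.

\subsection{From Protocols to Polynomials}

For the rest of the paper put $\gamma=\alpha^2/125$. For a loss $L$, a point $x\in B$ and $\eta>0$, define
\[
L^*(x)=\max_{w\in B}\big(\ip xw-L(w)\big),\qquad
M_L(x,\eta)=\{w\in B:\ \ip xw-L(w)\ge L^*(x)-\eta\}.
\]
Thus $M_L(x,\eta)$ is the compact convex set of $\eta$-minimizers of the tilted loss $L-\ip x\cdot$. From the definitions,
\begin{equation}\label{eq:subgrad}
L^*(y)\ge L^*(x)+\ip w{y-x}-\eta\qquad\text{for }w\in M_L(x,\eta),\ y\in B.
\end{equation}
Since $L$ has a subgradient of norm at most $1$ at every point of $B$,
\begin{equation}\label{eq:biconj}
L(w)=\max_{x\in B}\big(\ip xw-L^*(x)\big)\qquad\text{for }w\in B.
\end{equation}

The first lemma shows that the server can choose the tilt after it has seen the messages.

\begin{lemma}\label{lem:sim}
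Let $Z$ be the transcript of a protocol for $\F$ with expected excess risk at most $\alpha^2/1000$. There is a randomized map $A$ such that, for every distribution $P$ of the players' data and every $x\in B$,
\[
\Pr\big[A(x,Z)\in M_{L_P}(x,\gamma)\big]\ge3/4 .
\]
\end{lemma}
\begin{proof}
Independently for each $i$, with probability $1/2$, the map $A$ replaces message $i$ by a fresh output of $R_i$ on the loss $-\ip x\cdot$. It then runs the server. The modified transcript is distributed as a real transcript for the equal mixture of $P$ and this linear loss. The risk of that mixture is $\frac12(L_P-\ip x\cdot)$. So the output has expected excess at most $\alpha^2/500=\gamma/4$ for $L_P-\ip x\cdot$, and Markov's inequality applies.
\end{proof}

The second lemma is a stable form of the classical fact that subgradients determine a convex function.

\begin{lemma}\label{lem:rigid}
If two losses $L_0,L_1$ satisfy $M_{L_0}(x,\gamma)\cap M_{L_1}(x,\gamma)\ne\emptyset$ for every $x\in B$, then $\|L_0-L_1\|_\infty\le8\sqrt\gamma<\alpha$.
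\end{lemma}
\begin{proof}
Let $x,y\in B$, $T=\lceil\gamma^{-1/2}\rceil$ and $\Delta=(y-x)/T$. For $0\le t\le T$, let $w_t$ lie in both sets at the point $x_t=x+t\Delta$. By \eqref{eq:subgrad},
\[
L_0^*(x_{t+1})-L_0^*(x_t)\le\ip{w_{t+1}}\Delta+\gamma,\qquad
L_1^*(x_{t+1})-L_1^*(x_t)\ge\ip{w_t}\Delta-\gamma .
\]
Subtract and sum over $t$. The function $h=L_0^*-L_1^*$ satisfies
\[
h(y)-h(x)\le\ip{w_T-w_0}\Delta+2T\gamma\le4/T+2T\gamma\le8\sqrt\gamma .
\]
So $h$ takes its values on $B$ in an interval of length $8\sqrt\gamma$. By \eqref{eq:biconj}, $L_1-L_0$ takes its values in the same interval. This interval contains $L_1(0)-L_0(0)=0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Every isotropic class satisfies $n(\F,\alpha^2/1000)\ge W_\alpha(\F)^2/(18\epsilon^2)$.
\end{theorem}
\begin{proof}
Let $0<W<W_\alpha(\F)$. Choose $f\in\F$ and $r$ such that $f(r\,\cdot)$ lies outside the set
\[
\{q+e:\ q\text{ a polynomial},\ \|q\|_*\le W,\ \|e\|_\infty\le\alpha\}\subseteq C(S).
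\]
This set is convex and has nonempty interior. By the Hahn--Banach theorem, there is a signed measure $\mu=\mu^+-\mu^-$ on $S$ with $\mu^+(S)+\mu^-(S)=1$ and
\[
\int f(ru)\,d\mu(u)\ge\alpha+W\sup_j\|m_j\|,\qquad\text{where }m_j=\int\phi_j\,d\mu .
\]
Since $|f|\le1$, we have $\|m_j\|\le1/W$ for all $j$.

For $v\in S$, define $P_v^\pm$ as follows. With probability $1-\mu^\pm(S)$, output the zero loss. Otherwise draw $u$ from $\mu^\pm$, normalized; draw $U$ uniformly among the orthogonal matrices with $Uv=u$; and output $f\circ U$. Then
\begin{equation}\label{eq:gap}
L_{P_v^+}(rv)-L_{P_v^-}(rv)=\int f(ru)\,d\mu(u)\ge\alpha\qquad\text{for every }v\in S.
\end{equation}

We check the hypothesis of Lemma~\ref{lem:tv} with $v\sim\sigma$ and $\lambda=1/W$. Let $h:\F\to[-1,1]$ with $h(0)=0$, and put
\[
\Delta(v)=\E_{P_v^+}h-\E_{P_v^-}h=\int\E\big[h(f\circ U)\mid Uv=u\big]\,d\mu(u).
\]
For fixed $u$, drawing $v\sim\sigma$ and then $U$ with $Uv=u$ is the same as drawing a Haar-random $U$ and setting $v=U^Tu$. So for every polynomial $q$,
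\[
\int q\,\Delta\,d\sigma=\E_U\Big[h(f\circ U)\int q(U^Tu)\,d\mu(u)\Big].
\]
By Cauchy--Schwarz and \eqref{eq:schur}, the square of the right side is at most
\[
\E_U\Big(\int q(U^Tu)\,d\mu(u)\Big)^2=\sum_j\|q_j\|_{L_2}^2\|m_j\|^2\le\frac{\|q\|_{L_2}^2}{W^2}.
\]
Polynomials are dense in $L_2(\sigma)$, so $\E_v\Delta(v)^2\le W^{-2}$.

Suppose that a protocol with $n<W^2/(18\epsilon^2)$ players has expected excess risk at most $\alpha^2/1000$. Take $v$ from Lemma~\ref{lem:tv} and write $L^\pm=L_{P_v^\pm}$. Fix $x\in B$. Under $P_v^+$, the point $A(x,Z)$ lies in $M_{L^+}(x,\gamma)$ with probability at least $3/4$. It lies in $M_{L^-}(x,\gamma)$ with probability more than $3/4-1/2$. Hence these two sets meet, for every $x$. Lemma~\ref{lem:rigid} now contradicts \eqref{eq:gap}. Letting $W$ tend to $W_\alpha(\F)$ completes the proof.
\end{proof}

\subsection{Linear Dependence Forces Few Inner Products}

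We next show that the players pay a multiple of $p$ for every direction on which a loss depends. The following lemma finds these directions one at a time.

\begin{lemma}\label{lem:direction}
Let $f$ be a loss, and let $V$ be a subspace with $\dim V<k_\alpha(f)$ and $\dim V\le p-2$. There are $x\in B$ and a unit vector $y\perp V+\R x$ such that $\ip yw\ge\gamma/2$ for all $w\in M_f(x,\gamma)$.
\end{lemma}
\begin{proof}
Suppose first that $M_f(x,2\gamma)$ meets $V+\R x$ for every $x\in B$. Let $x,x'\in B$ be distinct points with the same norm and the same projection onto $V$. They are joined by a circular arc in $x+V^\perp$ with center $\Pi_Vx$, radius at most $1$ and angle at most $\pi$. Divide it into $T=\lceil\gamma^{-1/2}\rceil$ equal parts by points $x=x_0,\dots,x_T=x'$, and choose $w_t\in M_f(x_t,2\gamma)\cap(V+\R x_t)$. The component of $w_t$ in $V^\perp$ is parallel to the radius through $x_t$. Therefore
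\[
|\ip{w_t}{x_{t+1}-x_t}|\le1-\cos(\pi/T)\le5/T^2 .
\]
Summing \eqref{eq:subgrad} along the arc gives $f^*(x)-f^*(x')\le5/T+2T\gamma\le9\sqrt\gamma\le\alpha$.

It follows that $|f^*\circ U-f^*|\le\alpha$ on $B$ for every orthogonal $U$ that fixes $V$ pointwise. Since $(f\circ U)^*=f^*\circ U$, equation \eqref{eq:biconj} gives $|f\circ U-f|\le\alpha$. The orbits of these matrices are the level sets of $(\|w\|,\Pi_Vw)$. Evaluating $f$ at one point of each orbit shows that $k_\alpha(f)\le\dim V$, a contradiction.

So for some $x$, the set $M_f(x,2\gamma)$ misses $V'=V+\R x$. The tilted loss is $2$-Lipschitz, and $\Pi_{V'}$ maps $B$ into $B$. Hence every point of $M_f(x,\gamma)$ has distance more than $\gamma/2$ from $V'$. Take $y$ to be the direction of the shortest vector in the compact convex set $\Pi_{V'^\perp}M_f(x,\gamma)$.
\end{proof}

\begin{theorem}\label{thm:rank}
If $\F$ is isotropic and $p\ge10^6\alpha^{-4}$, then $n(\F,\alpha^2/1000)\ge c\,\alpha^4\,p\,\lfloor k_\alpha(\F)/4\rfloor/\epsilon^2$.
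\end{theorem}
\begin{proof}
Choose $f\in\F$ with $k_\alpha(f)=k_\alpha(\F)$, and put $J=\lfloor k_\alpha(f)/4\rfloor\le p/4$. Start with $V_0=\{0\}$. For $j=1,\dots,J$, apply Lemma~\ref{lem:direction} to $V_{j-1}$ to get $x_j,y_j$, and set $V_j=V_{j-1}+\R x_j+\R y_j$. The lemma applies because $\dim V_{j-1}\le2J-2$.

Draw a Haar-random $U$ and give every player the loss $f\circ U$. Let $Z$ be the transcript of a protocol with expected excess risk at most $\alpha^2/1000$. We compare $Z$ with the transcript on the zero loss. By \eqref{eq:ratio}, each message contributes KL divergence at most $(e^\epsilon-1)^2$. So the mutual information satisfies
\[
I(U;Z)\le3n\epsilon^2 .
\]

Put $X_j=U^Tx_j$, $Y_j=U^Ty_j$ and $\mathcal H_j=(X_1,Y_1,\dots,X_{j-1},Y_{j-1},X_j)$. We have $M_{f\circ U}(X_j,\gamma)=U^TM_f(x_j,\gamma)$. Applying Lemma~\ref{lem:sim} for each fixed $U$, we find that the event
\[
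\ip{Y_j}{A(X_j,Z)}\ge\gamma/2
\]
has probability at least $3/4$.

Given $\mathcal H_j$, the vector $Y_j$ is uniform on the unit sphere of a subspace of dimension $d\ge p/2$. A cap $\{\ip\cdot e\ge t\}$ of that sphere has measure at most $e^{-dt^2/2}$. So if $Y_j$ and $Z$ were independent given $\mathcal H_j$, the same event would have probability at most $e^{-p\gamma^2/16}$. The data processing inequality for KL divergence gives
\[
I(Y_j;Z\mid\mathcal H_j)\ge\frac34\cdot\frac{p\gamma^2}{16}-\ln2\ge\frac{p\gamma^2}{32},
\]
where we used $p\gamma^2\ge64$. By the chain rule, $I(U;Z)\ge\sum_jI(Y_j;Z\mid\mathcal H_j)$. Hence $3n\epsilon^2\ge Jp\gamma^2/32$.
\end{proof}

\subsection{The Three Regimes}

It remains to compare the weight with the other two quantities of Definition~\ref{def:measures}. To get one polynomial on the whole ball, we glue approximations on spheres with the Bernstein basis $b_{i,K}(t)=\binom Kit^i(1-t)^{K-i}$.

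\begin{lemma}\label{lem:degree}
If $W\ge1$ and $W>W_\alpha(f)$, then $\deg_{6\alpha}(f)\le C\alpha^{-4}\ln(W/\alpha)$.
\end{lemma}
\begin{proof}
Put $K=\lceil\alpha^{-2}\rceil$ and $r_i=\sqrt{i/K}$ for $0\le i\le K$. Let $H_i$ be the harmonic extension of the polynomial of degree $D$ that Lemma~\ref{lem:damp} gives at radius $r_i$.

The series $t^{-1/2}=\sum_{l\ge0}\binom{2l}l4^{-l}(1-t)^l$ has positive decreasing coefficients. Let $h(t)$ be the sum of its terms with $l<K$. The tail is at most $(1-t)^Kt^{-1/2}$, so
\[
0\le1-s\,h(s^2)\le(1-s^2)^K\qquad\text{for }s\in[0,1].
\]
Define the polynomial
\[
Q(w)=\sum_{i=0}^Kb_{i,K}(\|w\|^2)\,H_i\big(h(\|w\|^2)\,w\big),
\]
which has degree at most $2K(D+1)$. Let $w=su$ with $u\in S$ and $0<s\le1$, and let $I$ be binomial with parameters $K$ and $s^2$. By \eqref{eq:poisson},
\[
|Q(w)-f(w)|\le4\alpha+\E[r_I]\sqrt{2(1-s^2)^K}+\E|r_I-s| .
\]
Jensen's inequality gives $\E r_I\le s$, so the second term is at most $(2s^2e^{-Ks^2})^{1/2}\le K^{-1/2}$. The third is at most $\E|I/K-s^2|/s\le K^{-1/2}$. The total is at most $6\alpha$, and the case $w=0$ follows by continuity.
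\end{proof}

\begin{lemma}\label{lem:index}
If $k_\alpha(f)\le k$, then $W_{3\alpha}(f)$ is bounded by a number that depends only on $k$ and $\alpha$.
\end{lemma}
\begin{proof}
Let $V$ attain $k_\alpha(f)$. Let $e$ be a unit vector orthogonal to $V$, or $e=0$ if $V=\R^p$. Fix $r$, and put $\psi(y)=f\big(r(y+\sqrt{1-\|y\|^2}\,e)\big)$ on the unit ball of $V$. Then $|f(ru)-\psi(\Pi_Vu)|\le2\alpha$ on $S$.

In orthonormal coordinates on $V$, all such functions $\psi$ are uniformly bounded and equicontinuous functions of at most $k$ variables. By the Arzel\`a--Ascoli and Weierstrass theorems, there is a finite list of polynomials, depending only on $k$ and $\alpha$, such that each $\psi$ is within $\alpha$ of one of them. Every monomial in these coordinates has weight at most $1$, by item 2 of Lemma~\ref{lem:weight}.
\end{proof}

\begin{corollary}\label{cor:degree}
Every isotropic class satisfies
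\[
n\Big(\F,\frac{\alpha^2}{1000}\Big)\ge\frac{c\alpha^2}{\epsilon^2}\exp\big(c\alpha^4\deg_{6\alpha}(\F)\big),\qquad
n(\F,15\alpha)\le\frac{Cp\ln(1/\alpha)}{\epsilon^2\alpha^5}\binom{p+\deg_\alpha(\F)}{p}.
\]
\end{corollary}
\begin{proof}
For the first bound, combine Theorem~\ref{thm:lower} with Lemma~\ref{lem:degree} at $W=2W_\alpha(\F)$. For the second, combine Theorem~\ref{thm:upper} with item 1 of Lemma~\ref{lem:weight}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
It suffices to consider small $\alpha$. Part (a) follows from Corollary~\ref{cor:degree}, because $\binom{p+o(p)}p=2^{o(p)}$.

In (b), sufficiency follows from item 2 of Lemma~\ref{lem:weight} and Theorem~\ref{thm:upper}. Conversely, if the sample complexity is polynomial, Theorem~\ref{thm:lower} gives $W_\alpha(\F_p)=p^{O(1)}$. Lemma~\ref{lem:damp} then gives $4\alpha$-approximations of polynomial weight and degree $O(\log p)$. By item 3 of Lemma~\ref{lem:weight}, their coefficient tensors can be chosen with total norm $p^{O(1)}$.

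In (c), sufficiency follows from Lemma~\ref{lem:index} and Theorem~\ref{thm:upper}. Necessity follows from Theorem~\ref{thm:rank} when $p\ge10^6\alpha^{-4}$, and from $k_\alpha\le p$ otherwise.
\end{proof}

\subsection{Sample Complexity for Specific Losses}

Let $\mathcal M_m$ be the class of losses $\max_{i\le m}(\ip{a_i}w+b_i)$ with $\|a_i\|\le1$. It is isotropic. Up to scaling and shifts, it includes multiclass hinge losses and $\ell_\infty$ regression with vector responses. Different players may hold unrelated slopes, so the risk itself need not have few pieces.

For the lower bound we use Theorem 1.1 of \citet{She22}: for every $\zeta>0$ and every $k$, some DNF formula on $k$ variables, of width bounded in terms of $\zeta$, requires degree $\Omega_\zeta(k^{1-\zeta})$ to be approximated pointwise within $1/3$. We embed it by a block encoding like that of \citet{AIP06}.

\begin{theorem}\label{thm:pieces}
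For all $m\ge2$, $n(\mathcal M_m,\alpha)\le p\,m^{O(1/\alpha^2)}/\epsilon^2$. For every $\zeta>0$ there is $c_\zeta>0$ such that $n(\mathcal M_m,\alpha)\ge m^{c_\zeta\alpha^{-2+2\zeta}}/\epsilon^2$ whenever $\alpha\le c_\zeta$ and $m_0(\alpha,\zeta)\le m\le p$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} Extend $f\in\mathcal M_m$ to $\R^p$ by its formula. Let $g$ be a standard Gaussian vector, $s=\alpha/\sqrt{8\ln m}$, and $f_s(w)=\E f(w+sg)$. Then
\[
0\le f_s(w)-f(w)\le s\,\E\max_i\ip{a_i}g\le\alpha/2 .
\]
With the Gaussian Poincar\'e inequality, this gives $\E f(sg)^2\le\alpha^2/4+s^2\le1$. Let $\mathrm{He}_j$ be the Hermite tensor of order $j$, and put $A_j=\E[f(sg)\mathrm{He}_j(g)]$. Parseval's identity gives $\sum_j\|A_j\|_F^2/j!\le1$. The generating function of the Hermite tensors gives
\[
f_s(w)=\E\Big[f(sg)\,e^{\ip gw/s-\|w\|^2/(2s^2)}\Big]=\sum_j\frac{\ip{A_j}{w^{\otimes j}}}{j!\,s^j}.
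\]
By Cauchy--Schwarz, $\sum_j\|A_j\|_F/(j!\,s^j)\le e^{1/(2s^2)}=m^{4/\alpha^2}$. Truncate the series with error $\alpha/2$ and apply Lemma~\ref{lem:weight}. We get $W_\alpha(\mathcal M_m)\le m^{4/\alpha^2}$, and Theorem~\ref{thm:upper} applies.

\emph{Lower bound.} Let $s\ge2$ now denote a bound on the width of Sherstov's formulas, and put $k=\lfloor(24s\alpha)^{-2}\rfloor$. Let $F:\{\pm1\}^k\to\{0,1\}$ be his formula, expanded so that every term has exactly $s$ variables. Let $d=\Omega_\zeta(k^{1-\zeta})$ be its approximate degree. By linear programming duality, there are distributions $\mu^\pm$ on $\{\pm1\}^k$ that agree on all polynomials of degree below $d$, such that $\pi^\pm=\E_{\mu^\pm}F$ satisfy $\pi^+-\pi^-\ge2/3$. Put $\bar\pi=(\pi^++\pi^-)/2$ and $t_0=1-1/s$.

Let $M=\lfloor m^{1/s}/k\rfloor$, and index $kM$ of the coordinates by $[k]\times[M]$. For $z\in\{\pm1\}^{k\times M}$ define
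\[
f_z(w)=\max\Big\{0,\ \max_E\Big(\frac1s\sum_{(j,l)\in E}w_{j,l}-\frac{t_0}{\sqrt k}\Big)\Big\}.
\]
Here $E$ ranges over the sets of $s$ positions in distinct rows such that giving variable $j$ the value $z_{j,l}$, for $(j,l)\in E$, satisfies a term of $F$. There are at most $(kM)^s\le m$ pieces.

For $v\in[M]^k$, put $z_v=(z_{j,v_j})_{j\le k}$ and $t(w)=\sqrt k\min_jw_{j,v_j}$. With probability $1/2$, let $P_v^\pm$ output the loss $-\bar\pi\,t(w)/\sqrt k$, which has $k$ pieces. Otherwise let it output $f_z$, where $z_v\sim\mu^\pm$ and the other entries of $z$ are uniform and independent.

We have $f_z(w)\ge F(z_v)(t(w)-t_0)_+/\sqrt k$. Equality holds at $w=t\sum_je_{j,v_j}/\sqrt k$ for $t\in[0,1]$, since a piece is positive there only if all its positions have the form $(j,v_j)$. Hence
\[
2\sqrt k\,L_{P_v^\pm}(w)\ge\psi^\pm(t(w)),\qquad\psi^\pm(t)=\pi^\pm(t-t_0)_+-\bar\pi t,
\]
with equality at those points. Since $\psi^++\psi^-\ge-2\bar\pi t_0$, every $w\in B$ satisfies
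\[
\Err_{P_v^+}(w)+\Err_{P_v^-}(w)\ge\frac{-2\bar\pi t_0-\psi^+(t_0)-\psi^-(1)}{2\sqrt k}=\frac{\bar\pi-\pi^-}{2s\sqrt k}\ge\frac1{6s\sqrt k}\ge4\alpha .
\]
So a protocol with expected excess risk at most $\alpha$ has transcripts at total variation distance at least $1/2$, for every $v$.

Given $h:\mathcal M_m\to[-1,1]$, let $\hat h$ be the Fourier transform of $z\mapsto h(f_z)$. Only characters on at least $d$ of the positions $(j,v_j)$ distinguish the two distributions, so
\[
\big|\E_{P_v^+}h-\E_{P_v^-}h\big|\le\sum_{J\subseteq[k],\,|J|\ge d}\big|\hat h(\{(j,v_j):j\in J\})\big| .
\]
For uniform $v$, any given character occurs in this sum with probability at most $M^{-d}$. By Cauchy--Schwarz and Parseval, Lemma~\ref{lem:tv} applies with $\lambda^2=2^kM^{-d}$. Therefore $\epsilon^2n\ge M^d/(18\cdot2^k)$, which is at least $m^{d/(2s)}$ for large $m$.
\end{proof}

Next suppose that each player holds a batch of examples with whitened features. Let $\mathcal G$ be the class of losses
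\[
f(w)=\frac1m\sum_{i=1}^m\varphi_i(\ip{a_i}w),\qquad\frac1m\sum_{i=1}^ma_ia_i^T\preceq I,
\]
where $m$ is arbitrary and each $\varphi_i:\R\to\R$ is convex and $1$-Lipschitz with $\varphi_i(0)=0$. These functions are $1$-Lipschitz by Cauchy--Schwarz, and $\mathcal G$ is isotropic.

\begin{theorem}\label{thm:white}
We have $n(\mathcal G,\alpha)\le\exp(O(\sqrt p/\alpha))/\epsilon^2$. There is a universal $\alpha_0>0$ such that $n(\mathcal G,\alpha_0)\ge\exp(c\sqrt p/\ln^2p)/\epsilon^2$ for all large $p$.
\end{theorem}
\begin{proof}
\emph{Upper bound.} By Jackson's theorem, $t\mapsto\varphi_i(r\|a_i\|t)$ is within $C\|a_i\|/D$ on $[-1,1]$ of a polynomial of degree $D$. Expanding it in Chebyshev polynomials shows that its coefficients have absolute sum at most $C^D\|a_i\|$. Substitute $t=\ip{a_i}u/\|a_i\|$ and average over $i$. Since $\frac1m\sum_i\|a_i\|\le\sqrt p$, degree $D=O(\sqrt p/\alpha)$ gives error $\alpha$ and weight at most $C^D\sqrt p$. Theorem~\ref{thm:upper} applies.

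\emph{Lower bound.} By Corollary~\ref{cor:degree}, it suffices to find $f\in\mathcal G$ that needs degree $c\sqrt p/\ln^2p$ at some constant accuracy. We use Krein's construction of distinct distributions with equal moments.

Put $\kappa(t)=|t|/\ln^2(e^2+|t|)$. On $t>0$, $\kappa(t)$ increases and $\kappa(t)/t^2$ decreases. Let $\nu$ be the probability density proportional to $e^{-\kappa}$. Since $\int\kappa(t)(1+t^2)^{-1}dt<\infty$, there is a function $\Psi$ in the Hardy space $H^1$ of the upper half-plane with $|\Psi|=\nu$ on $\R$ \citep[Chapter II]{Gar07}. Its Fourier transform is smooth and vanishes on a half-line, so all moments of $\Psi$ vanish. Let $\psi$ be its real or imaginary part, chosen to be nonzero. Then $\nu^\pm=\nu\pm\psi$ are distinct probability densities, bounded by $2\nu$, with the same moments. A distribution is determined by the function $b\mapsto\E|\xi-b|$, so we can fix $b$ with $\E_{\nu^+}|\xi-b|\ne\E_{\nu^-}|\xi-b|$.

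Put $C_0=2\int(1+t^2)e^{\kappa(t)/2}\nu(t)\,dt$ and $C_1=\sqrt{C_0+1}$. Let $\xi^\pm\in\R^p$ have independent coordinates with density $\nu^\pm$, and put $w^\pm=\xi^\pm/(C_1\sqrt p)$. Consider the absolute-error loss
\[
f(w)=\frac1p\sum_{i=1}^p\big(|\sqrt p\,w_i-b/C_1|-|b|/C_1\big),
\]
which belongs to $\mathcal G$. The gap $\beta=|\E f(w^+)-\E f(w^-)|$ is a positive universal constant.

We need a tail bound for $\xi=\xi^\pm$. Let $y\ge\sqrt p$ and $\lambda=\kappa(y)/(2y^2)$. For $|t|\le y$ we have $\lambda t^2\le\kappa(t)/2$. Using $e^x\le1+xe^x$, we get $\E\exp(\lambda\xi_i^2\mathbf 1[|\xi_i|\le y])\le e^{\lambda C_0}$. Two applications of Markov's inequality give
\[
\Pr[\|\xi\|>C_1y]\le e^{\lambda C_0p-\lambda C_1^2y^2}+p\Pr[|\xi_1|>y]\le(1+C_0p)\,e^{-\kappa(y)/2}.
\]

Suppose that a polynomial $Q$ of degree at most $D$, where $D\ge1$, is within $\min\{1,\beta/4\}$ of $f$ on $B$. Chebyshev's growth bound on lines through the origin gives $|Q(w)-f(w)|\le3(2\|w\|)^D$ outside $B$. The moments match, so $\E Q(w^+)=\E Q(w^-)$. Splitting the complement of $B$ into shells $2^l<\|w\|\le2^{l+1}$, we get
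\[
\frac\beta2\le6(1+C_0p)\sum_{l\ge0}2^{(l+2)D}\,e^{-\kappa(2^l\sqrt p)/2}.
\]
Now $\kappa(2^l\sqrt p)\ge2^l(1+l)^{-2}\kappa(\sqrt p)\ge c(l+2)\kappa(\sqrt p)$. So the right side tends to $0$ as $p\to\infty$ if $D$ is at most a small constant times $\kappa(\sqrt p)$. Hence $D\ge c\sqrt p/\ln^2p$ for large $p$.
\end{proof}

\begin{remark}
Two familiar losses lie in the linear regime. For $\ell(w;x,y)=\varphi(\ip wx,y)$ with $\|x\|\le1$, the first paragraph of the last proof gives $W_\alpha\le e^{O(1/\alpha)}$, so $p\,e^{O(1/\alpha)}/\epsilon^2$ players suffice. For the Euclidean median with $x\in B$, write $\|ru-x\|=(r^2+\|x\|^2)^{1/2}(1-\ip au)^{1/2}$, where $\|a\|\le1$. The Taylor coefficients of $\sqrt{1-t}$ have absolute sum $2$. So $W_\alpha\le4$ for every $\alpha$, and $p\cdot\mathrm{poly}(1/\alpha)/\epsilon^2$ players suffice.
\end{remark}

\begin{remark}\label{rem:sharp}
Take $e^{cp}$ unit vectors with pairwise inner products at most $1/2$ in absolute value. For each subset $E$ of them, the seminorm $\max_{v\in E}|\ip vw|$ equals $1$ on $E$ and is at most $1/2$ on the other vectors. Polynomials within $1/5$ of these seminorms shatter $e^{cp}$ points, so some of them have degree $\Omega(p)$. By Corollary~\ref{cor:degree}, the class of all losses needs $2^{\Omega(p)}$ players at a constant accuracy.

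This example shows that neither part of Assumption 1 can be dropped. The $1$-Lipschitz seminorms form a rotation-invariant class of degree $\Omega(p)$, yet $w=0$ minimizes all of them. One fixed seminorm of high degree, together with the linear losses, can be learned by estimating a mixing weight and a mean vector.

It also shows that the square in \eqref{eq:two} is needed. For $\tau\le1/2$, take the linear losses and all losses $\frac14\|w\|^2+\tau f(w)$, where $f$ is any loss. For fixed $\tau$, this isotropic class has $W_{c\tau}=2^{\Omega(p)}$. Its risks have the form $\frac\lambda4\|w\|^2+\ip xw+\lambda\tau\bar f(w)$, with $\lambda\in[0,1]$ and $\bar f$ a loss. By strong convexity, a $\tau^2$-minimizer of the first two terms has excess risk $O(\tau^2)$. So the players can ignore $f$, and $p\cdot\mathrm{poly}(1/\tau)/\epsilon^2$ of them reach excess risk $O(\tau^2)$.
\end{remark}

\section{Discussion}

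For isotropic classes, the dependence of noninteractive private learning on the dimension is a question in approximation theory. The degree decides whether it is subexponential, the weight decides whether it is polynomial, and the number of relevant inner products decides whether it is linear.

Three questions remain. The bounds in \eqref{eq:two} leave a factor of $p$, so they do not give the exact exponent in the polynomial regime. Our results count players and not running time: Algorithm~\ref{alg} searches a net, and we do not know whether every class of polynomial weight can be learned in polynomial time. Finally, it would be useful to have a similar characterization under weaker symmetry, such as invariance under permutations of the coordinates.

\end{document}
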